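# Deterministic Linear-Time and High-Precision Approximation Schemes for the k-Consensus Structures Problem with Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-consensus structures problem asks for $k$ sequences of $\ell$ points in 3D that minimize the total squared distance, up to rotation and translation, to $n$ given sequences. Li, Ng and Zhang gave a $(1+\epsilon)$-approximation that runs in $n^{O(k/\epsilon)}$ time when $\ell$ and the diameter of the input are constants. We give a deterministic $(1+\epsilon)$-approximation that takes $O(nk\ell/\epsilon)+(2k)^{O(k/\epsilon)}n$ arithmetic operations, with singular value decompositions charged at their usual cost, for every $\ell$ and every diameter. The same bound follows for Euclidean $k$-means, where it improves the known deterministic running time. For fixed $k$ and $\ell$ and integer input, a second algorithm runs in time polynomial in the input length and $\log(1/\epsilon)$. When $\ell$ is part of the input, we show that Gap-ETH rules out time $2^{o(1/\epsilon)}(n\ell)^{O(1)}$ for every fixed $k$, including $k=1$.

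**Keywords:** Clustering 3D point sequences; Procrustes analysis; deterministic approximation scheme; rational approximation; Gap-ETH.

---

## 1. Introduction

Suppose that a few protein structures have each been measured many times. Every measurement is a sequence of $\ell$ points, perturbed by noise and recorded in its own coordinate frame. To recover the structures from the measurements $f_1,\ldots,f_n$, one looks for sequences $g_1,\ldots,g_k$ that minimize

$$\sum_{p=1}^n\ \min_{1\le j\le k} MS(f_p,g_j), \tag{1}$$

where $MS$ is the sum of squared distances between corresponding points after the best rigid motion. Li, Ng and Zhang [1] gave a deterministic polynomial-time approximation scheme (PTAS) for this problem with fixed $k$. They treat $\ell$ and the diameter of the input as constants, and their running time is $n^{O(k/\epsilon)}$.

The case $k=1$ is generalized Procrustes analysis [2]. Related problems have been approached through convex relaxations [3, 4] and prototype learning [5]. When $\ell$ is constant, one can also turn to general schemes for sums of algebraic functions [6, 7] or for doubling metrics [8]. Their running times grow at least polynomially in $1/\epsilon$ and exponentially in the dimension.

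Without rigid motions, (1) is the $k$-means problem in some dimension $d$. It has randomized linear-time schemes [9, 10], with dependence $2^{\tilde O(k/\epsilon)}$ on the parameters [10]. The best deterministic bound we know of is $k^{\log\log k+\epsilon^{-O(1)}}(nd)^{O(1)}+2^{\epsilon^{-O(1)}k\log^3k}$ [11]. These schemes do not apply directly to (1), since averaging a sample requires the rotation that each member has in the optimal solution.

We prove three results.

1. For every $\ell$ and every diameter, a $(1+\epsilon)$-approximation can be found deterministically with $O(nk\ell/\epsilon)+(2k)^{O(k/\epsilon)}n$ operations, in the arithmetic model of Section 2 (Theorem 6). For fixed $k$ this is $2^{O(1/\epsilon)}n\ell$. The bound carries over to $k$-means (Corollary 10), where it is linear in the input size and has exponent $O((k/\epsilon)\log 2k)$.
2. For fixed $k$ and $\ell$, which is the setting of [1], and integer input, the bit complexity can be made polynomial in the input length and $\log(1/\epsilon)$ (Theorem 8). In its dependence on $\epsilon$, this is exponentially faster than even a fully polynomial scheme.
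3. When $\ell$ is part of the input, the Gap Exponential Time Hypothesis (Gap-ETH) excludes a dependence of $2^{o(1/\epsilon)}$ for every fixed $k$ (Theorem 9). This includes $k=1$, where $k$-means is trivial.

The first algorithm never discretizes the space of rotations. It treats the entries of the unknown rotations as coefficients of a linear combination, and it approximates all such combinations by one list whose length is independent of $n$ and $\ell$.

## 2. Preliminaries

A *structural fragment* is a $3\times\ell$ real matrix whose columns are its points. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_1$ for the sum of absolute values, and $\mathbf e_i$ for a standard basis vector. Throughout, $0<\epsilon\le1$.

An optimal translation matches the centroids [12]. We therefore move the centroid of each input fragment to the origin and use

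$$RMS(f,g)=\min_{R\in SO(3)}\|Rf-g\|,\qquad MS(f,g)=RMS(f,g)^2 .$$

This leaves the optimum unchanged, and allowing translations again can only lower the cost of our output. $RMS$ is symmetric and satisfies the triangle inequality. It can be computed, with a minimizing rotation, in $O(\ell)$ time [12].

We need a weighted form of the problem.

| WEIGHTED $k$-CONSENSUS STRUCTURAL FRAGMENTS | |
|---|---|
| Input: | Fragments $f_1,\ldots,f_n$, weights $w_1,\ldots,w_n>0$, and an integer $1\le k<n$. |
| Output: | $G=(g_1,\ldots,g_k)$ minimizing $\mathrm{cost}(G)=\sum_p w_p\min_j MS(f_p,g_j)$. |

Let $D_{opt}$ be the least cost. Once a partition and rotations are chosen, the best centers are weighted means. By compactness there is thus an optimal solution with clusters $C_j$ of weight $n_j$, rotations $R_p$, and centers

$$\mu_j=\frac1{n_j}\sum_{p\in C_j}w_pR_pf_p .$$

An empty cluster receives a copy of another center. For $p\in C_j$, optimality implies that $d_p=\|R_pf_p-\mu_j\|$ is the $RMS$ distance from $f_p$ to its nearest optimal center. Keeping this partition and these rotations gives, for every $G$,

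$$\mathrm{cost}(G)\le D_{opt}+\sum_j n_j\|g_j-\mu_j\|^2. \tag{2}$$

In Section 3 we count operations on real numbers, including square roots, and charge $O(ab\min(a,b))$ for the singular value decomposition of an $a\times b$ matrix. Section 4 and the lower bounds of Section 5 concern bit complexity and unit weights.

Those two sections use the quaternion description of rotations [12]. Every rotation is $R(q)$ for a unit vector $q=(q_0,q_1,q_2,q_3)$. Each entry of $R(q)$ is a quadratic form in $q$ given by an integer symmetric matrix, and

$$\operatorname{tr}R(q)=4q_0^2-1,\qquad R(q)_{cc}=2(q_0^2+q_c^2)-1,\qquad \langle R(q),R(q')\rangle=4\langle q,q'\rangle^2-1. \tag{3}$$

## 3. A Linear-time PTAS for the k-Consensus Structural Fragments

We use two known facts. The first underlies Maurey's empirical method [13] and the sampling arguments of [14, 1]. It follows by expanding the square.

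**Lemma 1** *If $X_1,\ldots,X_m$ are pairwise independent, identically distributed random vectors with mean $x$, then $\mathbb E\|\frac1m\sum_tX_t-x\|^2\le\mathbb E\|X_1\|^2/m$.*

**Lemma 2 ([15])** *Given $V\in\mathbb R^{N\times\ell}$ and an even integer $m>0$, one can compute deterministically, in $O(N\ell m)$ time, a matrix $B$ with at most $\min(m,N)$ rows such that $0\le\|Vx\|^2-\|Bx\|^2\le2\|V\|^2/m$ for all unit vectors $x$.*

Let $W$ be the row space of $B$, and let $\Pi$ be the orthogonal projector onto $W$. Since $Bx=0$ for $x\perp W$, the operator norm of $V(I-\Pi)$ is at most $\sqrt{2/m}\,\|V\|$. Spectral bounds of this kind were used for $k$-means in [16].

### 3.1. A Deterministic Sample Space

We first make Maurey's method constructive. Pairwise independent sampling [17] from the rows of $V$ would give a list that grows with $N$. We avoid this by sampling from a bounded set of lattice points in $W$.

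**Lemma 3** *Let $\|V\|=1$, let $m,W,\Pi$ be as above, and let $K\ge1$ be an integer. Suppose the rows of $V\Pi$ are given in an orthonormal basis of $W$. In $(2K)^{O(m)}N$ time one can compute deterministically, in that basis, a list $\mathcal Z$ of $(2K)^{O(m)}$ matrices, each with $K$ rows in $W$, that has the following property. For every $\Omega\in\mathbb R^{K\times N}$ whose columns satisfy $\sum_x\|\Omega_x\|_1^2\le1$, some $Z\in\mathcal Z$ has*

$$\|\Omega V-Z\|\le10/\sqrt m .$$

PROOF. Identify $W$ with $\mathbb R^h$, where $h\le m$, and let

$$\Lambda=\{u\in m^{-1/2}\mathbb Z^h:\|u\|\le2\}.$$

For $u\in\Lambda$ we have $\|\sqrt m\,u\|_1\le2m$, so $|\Lambda|\le2^m\binom{3m}{m}\le M$, where $M=16^m$.

Write row $x$ of $V\Pi$ as $\rho_x\hat v_x$, where $\rho_x$ is its norm and $\|\hat v_x\|\le1$. Rounding each coordinate of $\hat v_x$ up or down to a multiple of $m^{-1/2}$ moves it by at most 1. Hence in $2^{O(m)}$ time we can express it as a convex combination $\hat v_x=\sum_{u\in\Lambda}\theta_{xu}u$. Put $\pi_u=\sum_x\rho_x^2\theta_{xu}$, and note that $\sum_u\pi_u\le1$.

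Take a prime $P\in[2M,4M]$. Allot to each $u\in\Lambda$ its own $\nu_u=\lceil M\pi_u\rceil$ residues modulo $P$. This uses at most $2M$ residues. Let $u(s)$ be the point to which $s$ is allotted, with $u(s)=0$ for unused $s$. The list $\mathcal Z$ consists of all matrices

$$\frac1m\sum_{t=1}^m\zeta_t\,u(\alpha+\beta t), \tag{4}$$

where $\alpha,\beta\in\mathbb Z_P$, each column vector $\zeta_t\in\mathbb Z^K$ has at most one nonzero entry, and $\sum_t\|\zeta_t\|_1\le6m$. There are at most $P^2\binom{7m}{m}(2K)^m$ choices, which gives the stated size and time.

Now fix $\Omega$. We have $\Omega V\Pi=\sum_uc_uu$, where $c_u=\sum_x\rho_x\theta_{xu}\Omega_x$. By the Cauchy–Schwarz inequality,

$$\|c_u\|_1^2\le\pi_u\sum_x\theta_{xu}\|\Omega_x\|_1^2 .$$

In particular $c_u=0$ when $\pi_u=0$. Let $\gamma_s=Pc_u/\nu_u$ if $s$ is allotted to $u$, and let $\gamma_s=0$ if $s$ is unused. For uniformly random $s$,

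$$\mathbb E\,\gamma_su(s)=\Omega V\Pi,\qquad \mathbb E\|\gamma_s\|_1^2=P\sum_{u:\,\pi_u>0}\frac{\|c_u\|_1^2}{\nu_u}\le\frac PM\le4 .$$

Given $s$, round $\gamma_s$ at random as follows. Let $b=\lceil\|\gamma_s\|_1\rceil$. For each nonzero entry $\gamma_s[i]$, take $\zeta=b\operatorname{sign}(\gamma_s[i])\,\mathbf e_i$ with probability $|\gamma_s[i]|/b$. With the remaining probability take $\zeta=0$. Conditionally on $s$,

$$\mathbb E\zeta=\gamma_s,\qquad \mathbb E\|\zeta\|_1=\|\gamma_s\|_1,\qquad \mathbb E\|\zeta\|^2\le\|\gamma_s\|_1^2+\|\gamma_s\|_1 .$$

Averaging over $s$ gives $\mathbb E\|\zeta\|_1\le2$ and $\mathbb E\|\zeta u(s)\|^2\le24$.

Choose $\alpha,\beta$ independently and uniformly. Since $m<P$, the residues $\alpha+\beta t$ are uniform and pairwise independent. Obtain each $\zeta_t$ by rounding $\gamma_{\alpha+\beta t}$ with fresh randomness. By Lemma 1 and Markov's inequality, the squared distance from (4) to $\Omega V\Pi$ exceeds $72/m$ with probability at most $1/3$. Also, $\sum_t\|\zeta_t\|_1$ exceeds $6m$ with probability at most $1/3$.

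So some $Z\in\mathcal Z$ lies within $\sqrt{72/m}$ of $\Omega V\Pi$. Finally, $\|\Omega\|\le1$ gives $\|\Omega V(I-\Pi)\|\le\sqrt{2/m}$, and $\sqrt{72}+\sqrt2<10$. ∎

### 3.2. A Linear-time Algorithm With Cost $(D_{opt}+\epsilon\Delta)$

Suppose we hold some solution $a_1,\ldots,a_k$ of cost $\Delta$. If $\Delta=0$ we return it. Otherwise we improve it with the algorithm in Table 1. There, a $3k\times\ell$ matrix $X$ is viewed as a stack of $k$ fragments $X_1,\ldots,X_k$.

> **Algorithm REFINE**
>
> Input: a weighted instance, a solution $a_1,\ldots,a_k$ of cost $\Delta>0$, and $\epsilon$.
> Output: $k$ structural fragments.
>
> **(1)** Let $m=10^4\lceil k/\epsilon\rceil$. For each $p$, find a nearest center $a_{i(p)}$ and replace $f_p$ by its optimally rotated copy. Put $v_p=f_p-a_{i(p)}$, so that $\sum_pw_p\|v_p\|^2=\Delta$.
>
> **(2)** Let $N_i=\sum_{p:\,i(p)=i}w_p$ and $\sigma_p=\|v_p\|^2/\Delta+1/N_{i(p)}$. Consider consecutive intervals of lengths $w_p\sigma_p$, closed on the left and open on the right, laid out from 0 in order of increasing $\sigma_p$. Let $T$ contain $\sigma_p$ whenever the interval of $p$ contains a multiple of $1/(16m)$. Put
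> $$S=\{0\}\cup\{2^h\sqrt{\tau/(4k)}:\ \tau\in T,\ h=0,1,\ldots,\lceil\log_4(32km)\rceil\}.$$
>
> **(3)** For each pair $i,i'$, take an orthonormal basis of the span of the rows of $a_i$ and $a_{i'}$. Let $\mathcal E$ consist of the zero matrix and all $3k\times\ell$ matrices whose only nonzero row is plus or minus one of these basis vectors. Let $\mathcal Y$ be the set of averages of $m$ members of $\mathcal E$, with repetition allowed.
>
> **(4)** Stack the matrices $\sqrt{w_p/\Delta}\,v_p$ into $V\in\mathbb R^{3n\times\ell}$. Compute the list $\mathcal Z$ of Lemma 3 with $K=3k$.
>
> **(5)** For all $b_1,\ldots,b_k\in\{a_1,\ldots,a_k\}$, $s_1,\ldots,s_k\in S$, $Y\in\mathcal Y$ and $Z\in\mathcal Z$, form
> $$g_j=b_j+s_j\sqrt{k\Delta}\,(17Y_j+3Z_j),\qquad 1\le j\le k.$$
> Output the cheapest of these solutions.

**Table 1.** Improving a given solution.

We first bound the cost. Take the optimal solution of Section 2 for the rotated input. Let $b_j$ be a nearest $a_i$ to $\mu_j$, and let $r_j=RMS(\mu_j,b_j)$. By applying one rotation to $\mu_j$ and to all $R_p$ with $p\in C_j$, we may assume that $r_j=\|\mu_j-b_j\|$. For $p\in C_j$,

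$$r_j\le\|R_pa_{i(p)}-\mu_j\|\le d_p+\|v_p\|. \tag{5}$$

Since $D_{opt}\le\Delta$, we also have

$$\sum_pw_p(d_p+\|v_p\|)^2\le4\Delta. \tag{6}$$

Call cluster $j$ *major* if $n_jr_j^2>\Delta/m$. For the other clusters, $b_j$ will be a good enough center. The numbers $\sigma_p$ are a form of the sensitivity bounds of [18]. We use them to find the weights of the major clusters, up to a constant factor, in a set whose size is independent of $n$.

**Claim 1** *For every major cluster $j$ there is $s_j\in S$ with $1\le s_j^2n_j\le4$.*

PROOF. Let $\delta_i$ be the distance from $a_i$ to its nearest optimal center. Then $\delta_i\le d_p+\|v_p\|$ whenever $i(p)=i$, so $N_i\delta_i^2\le4\Delta$ by (6). Moreover $d_p\le\|v_p\|+\delta_{i(p)}$. For $p\in C_j$, (5) now gives

$$r_j^2\le(2\|v_p\|+\delta_{i(p)})^2\le8\Delta\sigma_p,$$

and hence $\sigma_p>1/(8mn_j)$.

We have $\sum_pw_p\sigma_p\le k+1\le2k$. So the fragments with $\sigma_p>4k/n_j$ weigh at most $n_j/2$ in total, and at least half the weight of $C_j$ has $\sigma_p\in J=[1/(8mn_j),\,4k/n_j]$. The intervals of all fragments with $\sigma_p\in J$ are consecutive, and their total length exceeds $1/(16m)$. Thus some $\tau\in T$ lies in $J$, that is,

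$$\frac{\tau}{4k}\le\frac1{n_j}\le32km\cdot\frac{\tau}{4k}.$$

The least $h\ge0$ with $4^h\tau/(4k)\ge1/n_j$ gives the required $s_j$. ∎

Use these $s_j$ for the major clusters and $s_j=0$ for the rest. Let $\lambda_p=w_p/(s_jn_j)$ if $p$ lies in a major cluster $C_j$, and let $\lambda_p=0$ otherwise. Then

$$\sum_p\frac{\lambda_p^2}{w_p}=\sum_{j\text{ major}}\frac1{s_j^2n_j}\le k. \tag{7}$$

For $p\in C_j$ put $y_p=R_pa_{i(p)}-b_j$, and define two $3k\times\ell$ matrices by

$$X'_j=\sum_{p\in C_j}\lambda_py_p,\qquad X''_j=\sum_{p\in C_j}\lambda_pR_pv_p .$$

Every major cluster satisfies $\mu_j=b_j+s_j(X'_j+X''_j)$. We approximate $X'$ from $\mathcal Y$ and $X''$ from $\mathcal Z$.

By (5), $\|y_p\|\le2(d_p+\|v_p\|)$. Together with (6), (7) and the Cauchy–Schwarz inequality, this gives $\sum_p\lambda_p\|y_p\|\le4\sqrt{k\Delta}$. The rows of $y_p$ lie in the span of the six rows of $a_{i(p)}$ and $b_j$. So $y_p$, placed in block $j$, is a nonnegative combination of at most 18 orthonormal members of $\mathcal E$, with coefficients summing to at most $\sqrt{18}\,\|y_p\|$. As $4\sqrt{18}<17$, the matrix $X'/(17\sqrt{k\Delta})$ lies in the convex hull of $\mathcal E$. Lemma 1 then yields $Y\in\mathcal Y$ with

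$$\|X'-17\sqrt{k\Delta}\,Y\|\le17\sqrt{k\Delta/m}. \tag{8}$$

Next, let $\Omega\in\mathbb R^{3k\times3n}$ have $(j,p)$ block $\lambda_pR_p/(3\sqrt{kw_p})$ for $p\in C_j$, and zero blocks elsewhere. Then $X''=3\sqrt{k\Delta}\,\Omega V$. A column of a rotation has $1$-norm at most $\sqrt3$, so (7) gives $\sum_x\|\Omega_x\|_1^2\le1$. Since $\|V\|=1$, Lemma 3 yields $Z\in\mathcal Z$ with

$$\|X''-3\sqrt{k\Delta}\,Z\|\le30\sqrt{k\Delta/m}. \tag{9}$$

Step (5) tries these $b_j$, $s_j$, $Y$ and $Z$. Each cluster that is not major contributes at most $\Delta/m$ to the sum in (2). For the major clusters we use $s_j^2n_j\le4$, (8) and (9). Altogether,

$$\mathrm{cost}(G)\le D_{opt}+\frac{k\Delta}{m}+4\cdot47^2\,\frac{k\Delta}{m}\le D_{opt}+\epsilon\Delta .$$

We turn to the running time. Step (1) takes $O(nk\ell)$ time, and Lemma 2 takes $O(n\ell m)$. The set $T$ has at most $32km$ members. Each is found by linear-time weighted selection, without sorting.

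Let $U$ be the span of $W$ and the rows of all $a_i$. It is spanned by $O(\min(m,n))$ known vectors. Orthonormal bases of $W$ and $U$, and the coordinates of all required projections, therefore cost $O(n\ell m)$. The remaining work is done in these coordinates. Every candidate center $g$ has its rows in $U$, so if $\bar f_p$ is the projection of $f_p$ to $U$, then

$$MS(f_p,g)=MS(\bar f_p,g)+\|f_p-\bar f_p\|^2 .$$

A candidate solution is thus evaluated in $O(nkm)$ time. Only the output is converted back to $\mathbb R^{3\times\ell}$.

There are at most $(k|S|)^k|\mathcal Y||\mathcal Z|$ candidates. Here $|S|=m^{O(1)}$, $|\mathcal Y|\le(36k^3+1)^m$ and $|\mathcal Z|=(2k)^{O(m)}$. Since $m^k\le k^ke^m$, the product is $(2k)^{O(m)}$.

**Theorem 4** *From a solution of cost $\Delta$, a solution of cost at most $D_{opt}+\epsilon\Delta$ can be computed deterministically in $O(nk\ell/\epsilon)+(2k)^{O(k/\epsilon)}n$ time.*

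It remains to find a starting solution with $\Delta=O(D_{opt})$ in linear time.

### 3.3. A Linear-time 4-approximation Algorithm

As observed in [1], the best choice of at most $k$ input fragments is a 4-approximation. This holds with weights too, because every $f_p$ in $C_j$ is within $2d_p$ of the member of $C_j$ nearest to $\mu_j$. We apply this exhaustive search only to small groups, as in the divide-and-conquer method of [19]. That method loses a constant factor at every level of recursion. We use Theorem 4 to recover the loss at each level.

> **Algorithm START**
>
> **(1)** If $n\le4k$, return the best choice of at most $k$ input fragments, repeating fragments if needed to obtain $k$.
>
> **(2)** Split the input into $\lceil n/(2k)\rceil$ groups of at most $2k$ fragments. In each group find the best choice of at most $k$ representatives.
>
> **(3)** Transfer the weight of each fragment to a nearest representative in its group. Run START on the representatives of positive weight.
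>
> **(4)** Apply Theorem 4 with $\epsilon=3/64$ to the returned solution, on the input of the current call.

We show by induction on $n$ that START is a 4-approximation. The optimal costs of the groups sum to at most $D_{opt}$. Hence the weighted sum of squared distances moved in step (3) is at most $4D_{opt}$. Write $\mathrm{cost}'$ for the cost on the smaller instance. The triangle inequality and Minkowski's inequality give, for all $G$,

$$\left|\sqrt{\mathrm{cost}(G)}-\sqrt{\mathrm{cost}'(G)}\right|\le2\sqrt{D_{opt}} .$$

The smaller instance therefore has optimum at most $9D_{opt}$. By induction the returned $G$ has $\mathrm{cost}'(G)\le36D_{opt}$, and so $\mathrm{cost}(G)\le64D_{opt}$. Step (4) lowers this to at most $D_{opt}+3D_{opt}$.

A group takes $O(k^2\ell)$ time for its pairwise distances and $2^{O(k)}$ time for the search. One level thus takes $O(nk\ell)+(2k)^{O(k)}n$ time. The next level has at most $n/2+k\le3n/4$ fragments, so the times form a geometric series.

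**Theorem 5** *A 4-approximation can be computed deterministically in $O(nk\ell)+(2k)^{O(k)}n$ time.*

### 3.4. A $(1+\epsilon)$ Linear-time Approximation Scheme

Apply Theorem 4, with $\epsilon/4$ in place of $\epsilon$, to the solution from Theorem 5. This gives our main result.

**Theorem 6** *For all $k$, $\ell$ and $0<\epsilon\le1$, and inputs of any diameter, a solution to the $k$-consensus structural fragments problem of cost at most $(1+\epsilon)D_{opt}$ can be computed deterministically in*

$$O(nk\ell/\epsilon)+(2k)^{O(k/\epsilon)}\,n$$

*time, in the arithmetic model of Section 2.*

## 4. A High-precision Scheme for Fixed k and ℓ

A solution has only $3k\ell$ coordinates, but a direct algebraic description of its cost needs further variables for each of the $n$ rotations. We remove them by approximating the whole cost with one rational function of degree polynomial in $n$ and $\log(2/\epsilon)$.

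### 4.1. A Rational Approximation of the Minimum

The construction adapts the product that Newman [20] used to approximate $|x|$.

**Lemma 7** *For $N\ge2$ and $0<\eta<1$ there are explicit symmetric polynomials $P,Q\in\mathbb Z[x_1,\ldots,x_N]$, of degree and coefficient length $(N\log(2/\eta))^{O(1)}$, such that for all positive $x_1,\ldots,x_N$,*

$$Q(x)>0\qquad\text{and}\qquad\min_ax_a\le P(x)/Q(x)\le(1+\eta)\min_ax_a .$$

PROOF. Let $H=\lceil\log_2(8/\eta)\rceil$ and $r=N+H$. Define

$$\phi(x,y)=\prod_{h=0}^H\big(2^h(y-x)+x+y\big)^{2r},\qquad\psi(x,y)=\frac{\phi(x,y)}{\phi(x,y)+\phi(y,x)} .$$

Let $0<x\le y$ and $t=(y-x)/(y+x)\in[0,1)$. Then $\phi(x,y)>0$ and

$$\frac{\phi(y,x)}{\phi(x,y)}=\prod_{h=0}^H\left(\frac{2^{-h}-t}{2^{-h}+t}\right)^{2r}\le1 .$$

So $\psi$ is defined on all positive pairs, takes values in $[0,1]$, and satisfies $\psi(x,y)\ge1/2$ for $x\le y$. The fraction for $h=0$ equals $x/y$. If $t\ge2^{-H}$, then $2^{-h}\le t<2^{1-h}$ for some $1\le h\le H$, and that fraction is at most $1/3$ in absolute value. Hence

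$$\psi(y,x)\le9^{-r}x/y\qquad\text{when }t\ge2^{-H}. \tag{10}$$

Put $\omega_a=\prod_{b=1}^N\psi(x_a,x_b)$ and $\Phi=\sum_a\omega_ax_a/\sum_a\omega_a$. Let $x_*=\min_ax_a$. An index attaining the minimum has $\omega_a\ge2^{-N}$. Thus $\Phi$ is a well-defined weighted average, and $\Phi\ge x_*$.

If $(x_a-x_*)/(x_a+x_*)<2^{-H}$, then $x_a-x_*\le\eta x_*/2$. Every other index has $\omega_ax_a\le9^{-r}x_*$ by (10). Therefore

$$\Phi-x_*\le\eta x_*/2+N2^N9^{-r}x_*\le\eta x_* .$$

To obtain $P$ and $Q$, multiply the numerator and denominator of $\Phi$ by $\prod_{a,b}(\phi(x_a,x_b)+\phi(x_b,x_a))$, which is symmetric and positive. The resulting degrees are $O(N^2rH)$, and the coefficients have $O(N^2rH^2)$ bits. ∎

### 4.2. An Algorithm Polynomial in $\log(1/\epsilon)$

Let the input have integer coordinates and total length $L$ bits. After centering and scaling by $\ell$ it is still integral. Choose an integer $\rho\ge1$ of $O(L)$ bits that bounds every $\|f_p\|$.

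Let $K(f,g)$ be the symmetric $4\times4$ matrix of the quadratic form $q\mapsto\langle R(q)f,g\rangle$, and put

$$M(f,g)=(\|f\|^2+\|g\|^2)I-2K(f,g).$$

For unit $q$ we have $q^TM(f,g)q=\|R(q)f-g\|^2$. So $M(f,g)$ is positive semidefinite, and its least eigenvalue is $MS(f,g)$. Its entries are quadratic polynomials in $f$ and $g$ with integer coefficients.

We first bound $D_{opt}$ from below. The integer matrix $M(f_p,f_{p'})$ has eigenvalues at most $4\rho^2$. Either its determinant is 0 and the two fragments are equivalent under rotation, or its determinant is at least 1 and $MS(f_p,f_{p'})\ge(4\rho^2)^{-3}$. If there are at most $k$ equivalence classes, we output one fragment from each. Otherwise some optimal cluster contains two inequivalent fragments, and the triangle inequality gives

$$D_{opt}\ge\kappa:=\tfrac12(4\rho^2)^{-3}.$$

Let $\eta$ be the power of two in $(\epsilon/20,\epsilon/10]$. Let $M_p(G)$ be the block diagonal matrix with the $k$ blocks $M(f_p,g_j)+(\eta\kappa/n)I$. Its $4k$ eigenvalues are positive. Evaluate the function $P/Q$ of Lemma 7 at these eigenvalues, and let $\Psi(G)$ be the sum of the values over all $p$. Then

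$$\mathrm{cost}(G)\le\Psi(G)\le(1+\eta)(\mathrm{cost}(G)+\eta\kappa). \tag{11}$$

Since $P$ and $Q$ are symmetric, their values are polynomials in the coefficients of the characteristic polynomial of $M_p(G)$. They are therefore polynomials in the $3k\ell$ coordinates of $G$. Over a common denominator, $\Psi=\mathcal P/\mathcal Q$, where $\mathcal Q>0$ everywhere. Since $k<n$, both polynomials have degree $(n\log(2/\epsilon))^{O(1)}$.

Writing $P$ and $Q$ in elementary symmetric polynomials amounts to solving triangular integer linear systems of size $(n\log(2/\epsilon))^{O(k)}$. The rest of the construction is expansion and substitution in $O(k\ell)$ variables. So $\mathcal P$ and $\mathcal Q$ can be computed with $(n\ell\log(2/\epsilon))^{O(k\ell)}L^{O(1)}$ bit operations.

By Renegar's theorem [21], the solvability over $\mathbb R$ of $s$ polynomial inequalities of degree at most $d\ge2$, in $v$ variables and with $\tau$-bit integer coefficients, can be decided with $(sd)^{O(v)}\tau^{O(1)}$ bit operations. We can thus test whether a given rational box contains a point with $\mathcal P\le\theta\mathcal Q$, that is, with $\Psi\le\theta$.

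The box $[-\rho,\rho]^{3k\ell}$ contains an optimal solution, as the optimal centers are means of rotated inputs. By (11), the minimum $\Psi^*$ of $\Psi$ on this box is at most $(1+\eta)^2D_{opt}\le4n\rho^2$. Binary search finds a rational $\theta$ with

$$\Psi^*\le\theta\le\Psi^*+\eta\kappa\le(1+\eta)^3D_{opt}.$$

Now repeatedly halve the longest side of the box, keeping a half that contains a point with $\Psi\le\theta$. Stop when the diameter is at most $\eta\kappa/n$, and output the midpoint $G$. The two searches use $O(k\ell(L+\log(n\ell/\epsilon)))$ tests.

The function $\sqrt{\mathrm{cost}}$ is $\sqrt n$-Lipschitz, and $\kappa\le\sqrt\kappa\le\sqrt{D_{opt}}$. Hence $\sqrt{\mathrm{cost}(G)}\le\sqrt\theta+\eta\sqrt{D_{opt}}$, which gives $\mathrm{cost}(G)\le(1+\eta)^5D_{opt}\le(1+\epsilon)D_{opt}$.

**Theorem 8** *For integer input of length $L$, a rational solution of cost at most $(1+\epsilon)D_{opt}$ can be computed deterministically with*

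$$\big(n\ell\log(2/\epsilon)\big)^{O(k\ell)}L^{O(1)}$$

*bit operations. For fixed $k$ and $\ell$, this is polynomial in $L$ and $\log(1/\epsilon)$.*

## 5. Lower Bounds

### 5.1. The Dependence on $\epsilon$

We use Gap-ETH [22, 23] in its standard bounded-occurrence form. It asserts that, for some $\gamma>0$ and some constant bound on the occurrences of each variable, no $2^{o(s)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $s$ clauses from those in which at most $(1-\gamma)s$ clauses can be satisfied.

NP-hardness is known for means of vectors up to sign [4] and for three-dimensional vector Max-Cut [24]. We need a reduction to $SO(3)$ that has linear size and preserves a gap. As in [4], each edge of a graph receives its own coordinates. As in the study of orthogonal representations [25], adjacency is expressed by orthogonality.

Given a formula, create a vertex for each occurrence of a literal. Join occurrences that share a clause or contradict each other. The independence number of this graph is the largest number of simultaneously satisfiable clauses. Now subdivide every edge twice, which adds the number of edges to the independence number [26]. Give the old vertices color 1, and give the two new vertices on each edge colors 2 and 3.

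The result is a graph of bounded degree with vertices $1,\ldots,N$, where $N=\Theta(s)$, and with a proper coloring $c$. Let $E$ be its edge set and $\alpha$ its independence number. Form the triples

$$\big(0,\ v,\ I+8\deg(v)\,\mathbf e_{c(v)}\mathbf e_{c(v)}^T\big)\ \text{ for each vertex }v,\qquad(u,\ v,\ -2I)\ \text{ for each edge }uv .$$

We build $n=N+1$ fragments $f_0,\ldots,f_N$. Each triple $(u,v,C)$ has six columns of its own. In these columns $f_u$ is $[C,-C]$, $f_v$ is $[I,-I]$, and all other fragments are zero. The fragments are centered and have bounded integer entries. Both $\ell$ and $F=\sum_p\|f_p\|^2$ are $O(N)$. For $k=1$,

$$D_{opt}=F-\frac1n\max_{R_0,\ldots,R_N}\Big\|\sum_pR_pf_p\Big\|^2,\qquad\Big\|\sum_pR_pf_p\Big\|^2=F+4\sum_{(u,v,C)}\langle R_uC,R_v\rangle. \tag{12}$$

After a common rotation, $R_0=I$. Write $R_v=R(q_v)$, $x_v=q_{v,0}^2$ and $\delta_v=1-q_{v,0}^2-q_{v,c(v)}^2$. By (3), the last sum in (12) equals $18|E|-N+4\Gamma$, where

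$$\Gamma=\sum_v\big(x_v-4\deg(v)\delta_v\big)-2\sum_{uv\in E}\langle q_u,q_v\rangle^2 .$$

**Claim 2** *The maximum of $\Gamma$ is $\alpha$.*

PROOF. Take $q_v=\mathbf e_0$ on a maximum independent set and $q_v=\mathbf e_{c(v)}$ elsewhere. All $\delta_v$ and all edge terms vanish, so $\Gamma=\alpha$.

For the upper bound, fix an edge $uv$ and let $\xi=\sum_{i=1}^3q_{u,i}q_{v,i}$. As $c(u)\ne c(v)$, the term $i=c(u)$ has absolute value at most $\sqrt{\delta_v}$. By the Cauchy–Schwarz inequality, the other two terms together have absolute value at most $\sqrt{\delta_u}$. Thus

$$x_ux_v=(\langle q_u,q_v\rangle-\xi)^2\le2\langle q_u,q_v\rangle^2+4(\delta_u+\delta_v).$$

Summing over the edges gives $\Gamma\le\sum_vx_v-\sum_{uv\in E}x_ux_v$. The right side is affine in each $x_v\in[0,1]$, so it is maximized at the indicator of a vertex set. There it equals the size of the set minus the number of edges inside it. This is at most $\alpha$, since deleting one endpoint of each such edge leaves an independent set. ∎

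It follows that $D_{opt}=D_0-16\alpha/n$ for a number $D_0$ that we can compute, and $D_{opt}\le F$. The cost of a rational solution can be evaluated to inverse polynomial accuracy in polynomial time. A $(1+\epsilon)$-approximation therefore determines $\alpha$ to within $O(\epsilon N^2)$. Taking $\epsilon$ to be a small constant times $1/N$ decides the gap problem. Taking a small constant times $1/N^2$ determines $\alpha$ exactly, which is NP-hard.

For fixed $k>1$, add the fragments $4jFf_0$ for $1\le j<k$. Since $RMS(f,g)\ge\big|\|f\|-\|g\|\big|$, each is at distance at least $3F$ from every other fragment. In a solution of cost at most $2F$, two fragments that share a center are within $2\sqrt{2F}<3F$. Each new fragment thus needs its own center, and $D_{opt}$ is unchanged.

**Theorem 9** *Fix $k\ge1$ and let $\ell$ be part of the input. Even for polynomially bounded integer coordinates, the $k$-consensus structural fragments problem has no fully polynomial approximation scheme unless P = NP. Under Gap-ETH it has no $(1+\epsilon)$-approximation scheme running in $2^{o(1/\epsilon)}(n\ell)^{O(1)}$ time.*

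### 5.2. The Relation to k-Means

Given row vectors $x_1,\ldots,x_n\in\mathbb R^d$ and $t\ge\max_p\|x_p\|$, define the centered fragments

$$f_p=[\,tI,\ -tI,\ \mathbf e_1x_p,\ -\mathbf e_1x_p\,],$$

which have length $2d+6$. Every product $f_pf_{p'}^T$ is diagonal with nonnegative entries. Hence $\langle Rf_p,R'f_{p'}\rangle\le\langle f_p,f_{p'}\rangle$ for all rotations $R,R'$, and the identity rotations are optimal for every partition. The cost of each partition is then exactly twice its $k$-means cost. So the partition induced by a $(1+\epsilon)$-approximation for the fragments is a $(1+\epsilon)$-approximation for $k$-means.

**Corollary 10** *In the arithmetic model of Section 2, Euclidean $k$-means in $\mathbb R^d$ has a deterministic $(1+\epsilon)$-approximation that runs in $O(nkd/\epsilon)+(2k)^{O(k/\epsilon)}n$ time.*

The reduction also transfers lower bounds. Karthik and Minzer [27] show, under their Almost ETH assumption, that $k$-means has no scheme running in $2^{(k/\epsilon)^{1-\beta}}(nd)^{O(1)}$ time for any constant $\beta\in(0,1)$. The same therefore holds for structural fragments, with $\ell$ in place of $d$.

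## 6. Discussions

For fixed $k$, the length of the fragments decides the price of accuracy. If $\ell$ is fixed, the running time is polynomial in $\log(1/\epsilon)$. If $\ell$ is unrestricted, a factor $2^{O(1/\epsilon)}$ suffices, and under Gap-ETH a factor $2^{o(1/\epsilon)}$ does not. The bound of Theorem 6 counts arithmetic operations, and we have not carried out a finite-precision analysis of it. Its constants are also too large for practical use.

When $k$ grows, the lower bounds given here do not settle whether the factor $\log 2k$ in the exponent of Theorem 6 is needed. The proof of that theorem also relies on (2), which is specific to sums of squares, so it does not cover the sum of $RMS$ distances or the $k$-closest problem raised in [1].
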